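# A Classification of Uniform Hellinger Rates under Censoring by Random Partitions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A random element is observed only through the cell that contains it in an independent random partition, drawn from a given family of partitions with a bounded number of cells. Van der Vaart and Wellner (2000) proved that the nonparametric maximum likelihood estimator (NPMLE) is Hellinger consistent if the cells form a VC-class. We classify the worst-case squared Hellinger risk, over all laws of the element and of the partition, by the VC dimension $V(m)$ of the $m$-fold unions of the dual class. For VC-classes the minimax risk and the risk of the NPMLE have order $n^{-1}$ if there are finitely many cells, $n^{-2/3}$ if there are infinitely many and $V$ is bounded, and $n^{-1/2}$ if $V$ is unbounded and $O(m)$. For all other VC-classes they lie between $n^{-1/2}$ and $(\log n/n)^{1/2}$ and are not $O(n^{-1/2})$; the upper end is attained if $V(m)$ has order $m\log m$. For other classes they do not tend to zero. For current status data in $R^d$ the worst-case order is $n^{-2/3}$ for $d=1$, $n^{-1/2}$ for $d=2,3$, and $(\log n/n)^{1/2}$ for $d\ge4$.

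## 1. Censoring by Random Partitions.

Let $(\mathcal Y,\mathcal B)$ be a measurable space and $\Pi$ a family of partitions of $\mathcal Y$ into at most $k$ nonempty measurable cells. We assume that some member of $\Pi$ has more than one cell, and write $\mathcal C$ for the class of all cells. Let $Y\sim Q_0$, and let $\pi$ be an independent random element of $\Pi$ with law $G$, the *design*, and with $K$ cells. We observe $n$ independent copies of $X=(\pi,C)$, where $C$ is the cell of $\pi$ containing $Y$.

Under a law $Q$ for $Y$, the density of $X$ relative to $\nu=G\times$ counting measure is $p_Q(\pi,C)=Q(C)$. The squared Hellinger distance is
$$h^2(Q,Q')=\frac12\int\sum_{C\in\pi}\Big(\sqrt{Q(C)}-\sqrt{Q'(C)}\Big)^2\,dG(\pi).$$
An NPMLE $\widehat Q_n$ is any maximizer of $\prod_i Q(C_i)$, where $C_1,\dots,C_n$ are the observed cells. One exists, because the vectors $(Q(C_i))_i$ form a polytope. We assume that the functions $p_Q$, the losses of estimators, and the events that a given Boolean combination of $C_1,\dots,C_n$ is empty are measurable. Our lower bounds use only finitely supported designs.

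This model was introduced as an application of preservation theorems for Glivenko-Cantelli classes.

**Theorem 1.** (Van der Vaart and Wellner, 2000). If $\mathcal C$ is a VC-class, then $h(\widehat Q_n,Q_0)\to0$ almost surely.

Rates are known for particular families. Van de Geer (1993) obtained $h^2=O_P(n^{-2/3})$ for current status data on the line. Song (2004) studied mixed case interval censoring, and Deng and Fang (2009) multivariate case 2 data. For current status data in $R^d$, Gao and Wellner (2013) obtained $h^2=O_P(n^{-2/3}(\log n)^{(5d-4)/3})$ when $Q_0$ and $G$ have densities bounded above and away from zero on a cube. For general classes, Hu et al. (2022) showed that the functions $C\mapsto Q(C)$ are learnable in quadratic loss over VC-classes. That loss does not detect large relative errors on cells of small probability, as the Hellinger loss does.

Theorem 1 imposes nothing on $Q_0$ or $G$. We ask which rates of convergence can hold in the same generality, and what property of $\Pi$ selects among them. Set
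$$\widehat R_n=\sup_{G,Q_0}Eh^2(\widehat Q_n,Q_0),\qquad R_n=\inf_{\widetilde Q_n}\sup_{G,Q_0}Eh^2(\widetilde Q_n,Q_0),$$
with the infimum over all estimators.

Below, $A$ and $c$ are positive universal constants that may change from line to line. Subscripts indicate what else a constant depends on. The constants implied by $\lesssim$ and $\asymp$ depend only on $\Pi$. The Euclidean norm is $|\cdot|$.

## 2. Classification of the Uniform Rates.

For $y\in\mathcal Y$ let $D_y=\{C\in\mathcal C:y\in C\}$. Let $V(m)$ be the VC dimension of the class of unions $D_{y_1}\cup\dots\cup D_{y_m}$, repetitions allowed. Thus $V(m)\ge N$ if there are $N$ cells such that each subfamily consists of exactly those cells hit by some $m$ points.

The function $V$ is nondecreasing and $V(1)\ge1$. By Assouad (1983), $V(1)<\infty$ if and only if $\mathcal C$ is a VC-class. In that case $V(m)=O(m\log m)$, by Blumer et al. (1989).

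The indicators of the unions form the class $\varphi(\mathcal F,\dots,\mathcal F)$ of the preservation theorems, with $\varphi$ the maximum of $m$ arguments and $\mathcal F$ the indicators of the sets $D_y$. Those theorems keep $m$ fixed. The rates turn out to depend on how the complexity grows with $m$.

**Theorem 2.** Exactly one of the following five cases occurs. The conclusions hold for every choice of NPMLE and $n\ge2$.

(a) $\mathcal C$ is finite. Then $R_n\asymp\widehat R_n\asymp n^{-1}$.

(b) $\mathcal C$ is infinite and $V$ is bounded. Then $R_n\asymp\widehat R_n\asymp n^{-2/3}$.

(c) $V$ is unbounded and $\sup_mV(m)/m<\infty$. Then $R_n\asymp\widehat R_n\asymp n^{-1/2}$.

(d) $V(1)<\infty$ and $\sup_mV(m)/m=\infty$. Then
$$n^{-1/2}\lesssim R_n\le\widehat R_n\lesssim(\log n/n)^{1/2},\qquad \sup_n\sqrt n\,R_n=\infty .$$
If $V(m)\gtrsim m\log m$, then $R_n\asymp\widehat R_n\asymp(\log n/n)^{1/2}$.

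(e) $V(1)=\infty$. Then $R_n\asymp\widehat R_n\asymp1$.

So only four exponents occur, and no VC-class has an exponent worse than that of intervals on the line. We do not determine the exact order for every family in case (d), nor whether the NPMLE always attains it. Theorem 2 follows from the next two results.

**Theorem 3.** For all $m,n\ge1$,
$$R_n\ge c_k\min\{1/m,\;V(m)/n\}.$$
If $\mathcal C$ is infinite, then also $R_n\ge c_kn^{-2/3}$. Both bounds remain true if $G$ is known to the estimator.

**Theorem 4.** For all $G$, $Q_0$ and $m,n\ge1$, the risk $Eh^2(\widehat Q_n,Q_0)$ is at most

(a) $13\,\#\mathcal C/n$;

(b) $5EK/m+25\,V(1)\,m\log(n+1)/n$;

(c) $A_v(EK)^{1/3}n^{-2/3}$, if $V$ is bounded by $v$;

(d) $AL^5(EK/m+m/n)$, if $V(s)\le Ls$ for $s=1,\dots,m$.

Here $K$ need not be bounded.

**Proof of Theorem 2.** The upper bounds in (a) and (b) are parts (a) and (c) of Theorem 4. For (c) use part (d) with $m=\lceil\sqrt n\rceil$. For (d) use part (b) with $m=\lceil(n/\log n)^{1/2}\rceil$. In (e), $h^2\le1$.

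The lower bounds in (a) and (e) follow from Theorem 3 with $m=1$, and that in (b) is its second assertion. In (c) and (d), Lemma 1 below gives $V(m)\ge m$, and we take $m=\lceil\sqrt n\rceil$. For $n=mV(m)$, Theorem 3 gives $\sqrt nR_n\ge c_k(V(m)/m)^{1/2}$, which is unbounded in case (d). If $V(m)\gtrsim m\log m$, take $m=\lceil(n/\log n)^{1/2}\rceil$. □

**Lemma 1.** (a) If $V$ is unbounded, then $V(m)\ge m$ for all $m$.

(b) If $V\le v$, there is $r=r(v)$ with the following property. Given cells $C_1,\dots,C_n$, we can split $\{1,\dots,n\}$ into $I_1,\dots,I_r$ and $\mathcal Y$ into measurable sets $\mathcal Y_1,\dots,\mathcal Y_r$ so that each family $\{C_i\cap\mathcal Y_b:i\in I_a\}$ is linearly ordered by inclusion.

(c) If $V$ is bounded and $\mathcal C$ is infinite, then for every $N$ there are cells $C_1,\dots,C_N$ and points $y_0,\dots,y_N$ with $y_j\in C_i$ if and only if $j<i$.

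**Proof.** Call cells $C_i$ and points $y_j$ a *matching* if $y_j\in C_i$ exactly when $i=j$, and a *co-matching* if $y_j\in C_i$ exactly when $i\ne j$. A matching of size $m+1$ shows that $V(m)\ge m$. A family shattered by unions is part of a matching, since each singleton is a trace. This proves (a).

A co-matching yields a matching of the same size: in a partition having $C_i$ as a cell, replace $C_i$ by the cell containing $y_i$. So in (b) there is no matching or co-matching of size $v+2$. Atminas (2022, Theorem 2.1 of the arXiv version) proved the following. If a finite bipartite graph has no induced matching or co-matching of a given size, then each side can be split into a bounded number of parts, with no induced matching of size two between any two parts. Apply this to the incidence graph between the indices and the atoms generated by $C_1,\dots,C_n$. The absence of matchings of size two means that the traces are nested.

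For (c), apply (b) to $n$ distinct cells. Some $I_a$ has at least $n/r$ elements, and a cell is determined by its $r$ traces. Hence some $\mathcal Y_b$ carries a chain of at least $(n/r)^{1/r}$ distinct traces. Choose the $y_j$ in the successive differences. □

## 3. Lower Bounds: a general result.

Let $p>0$ and $0<\gamma\le1$. We say that cells $C_1,\dots,C_N$ carry an *$(N,p,\gamma)$-cube* if there are numbers $0\le a_i\le(1-\gamma)p$ such that each point of $\prod_i[a_i,a_i+\gamma p]$ equals $(Q(C_i))_i$ for some $Q$. It suffices that for every set $S$ of indices some $Q$ satisfies
$$Q(C_i)\ge a_i+\gamma p\quad(i\in S),\qquad Q(C_i)\le a_i\quad(i\notin S).\tag{1}$$
Indeed, by (1) no linear functional separates a point of the cube from the polytope of vectors $(Q(C_i))_i$.

**Proposition 1.** If there is an $(N,p,\gamma)$-cube, then $R_n\ge c_k\min\{\gamma^2p,\,N/n\}$, even if $G$ is known.

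For $k=2$ this follows from Assouad's lemma. In general the other cells of a partition may reveal the position in the cube, and we need a different argument.

**Proof.** By decreasing $\gamma$ we may assume that $\delta\equiv\gamma^2p\le N/n$. Choose $\pi_i\in\Pi$ having $C_i$ as a cell. Let $G$ select $\pi_i$ for a uniform index $i$, which we reveal to the estimator.

Let $J=\{(i,C):C\in\pi_i\}$, so that $\#J\le kN$, and call the coordinates $(i,C_i)$ *marked*. Identify $Q$ with its vector $q\in R^J$ of cell probabilities. Then $h^2(q,q')=(2N)^{-1}\sum_j(\sqrt{q_j}-\sqrt{q_j'})^2$.

Let $\mathcal P$ be the polytope of such vectors whose marked coordinates lie in the cube. Let $q^*$ maximize $\sum_j\log(q_j+\delta)$ over $\mathcal P$, and put $b_j=q_j^*+\delta$. Differentiation at $q^*$ gives
$$\sum_jq_j/b_j\le kN,\qquad q\in\mathcal P.\tag{2}$$
We use the norm $\|z\|=\max_j|z_j|/(\delta b_j)^{1/2}$. At a marked coordinate, $(\delta b_j)^{1/2}\le2\gamma p$.

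Define $\eta$ by $4\eta\,16^k=e^{-4k-2}$. Choose at least $(4\eta)^{-N}$ points $x_l\in\mathcal P$ whose marked coordinates form a grid of mesh $4\eta\gamma p$. Let $T\subset\mathcal P$ be a maximal set with mutual distances at least $1$.

The points $(1-\eta)x_l+\eta t$, for $t\in T$, belong to $\mathcal P$ and have mutual distances at least $\eta$. For equal $l$ this is clear. For different $l$, some marked coordinate differs by at least $4\eta(1-\eta)\gamma p-\eta\gamma p\ge2\eta\gamma p$. The unit balls around $T$ cover $\mathcal P$. Therefore one of them, with center $t$ say, contains a set $S\subset\mathcal P$ of at least $(4\eta)^{-N}$ points with mutual distances at least $\eta$.

Take $s$ uniform on $S$, and let the true parameter be $q^s=(s+q^*)/2$. With $w=(t+b)/2$ we have $w_j\ge b_j/2$ and $|q^s_j-w_j|\le(\delta b_j)^{1/2}$. The Kullback-Leibler divergence of the law of $X$ from the law proportional to $w$ is at most
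$$N^{-1}\sum_j(q^s_j-w_j)^2/w_j\le2k\delta .$$
Hence the mutual information between $s$ and the sample is at most $2kN$.

Call $s$ *close* to an estimate if the loss at $q^s$ is at most $\rho\equiv\eta^2\delta/(128k)$. If $s$ and $s'$ are close to the same estimate, then $h^2(q^s,q^{s'})\le4\rho$. By the Cauchy-Schwarz inequality and (2),
$$\sum_j\frac{|s_j-s'_j|}{(\delta b_j)^{1/2}}\le2\,(8\rho N/\delta)^{1/2}(4kN)^{1/2}=\eta N.$$
Fix $s'$. As $s$ varies, the integer parts of $(s_j-s_j')/(\eta(\delta b_j)^{1/2})$ form distinct vectors in $Z^J$ of $\ell_1$-norm at most $2kN$. There are at most $2^{kN}\binom{3kN}{kN}\le16^{kN}$ such vectors.

So at most $16^{kN}$ points of $S$ are close to any one estimate. By Fano's inequality, the true $s$ is close with probability at most
$$\frac{2kN+\log2}{\log(\#S/16^{kN})}\le\frac{2kN+1}{(4k+2)N}\le\frac12 .$$
Thus $R_n\ge\rho/2$. □

**Proof of Theorem 3.** If $N$ cells are shattered by $m$-fold unions, then empirical measures of $m$ points satisfy (1) with $a_i=0$, $p=1/m$ and $\gamma=1$. This gives the first bound.

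If $V$ is unbounded, the second bound follows from the first and Lemma 1(a). Otherwise take the cells of Lemma 1(c). Every vector $0\le q_1\le\dots\le q_N\le1$ is then of the form $(Q(C_i))_i$. So there is an $(N,1,1/N)$-cube, and we choose $N=\lceil n^{1/3}\rceil$. □

## 4. Upper Bounds for the NPMLE.

From now on let $\varphi(x)=(x-1)/(x+1)$ and $f_Q=\varphi(p_Q/p_{Q_0})$. For the observed cells put
$$p_i=Q_0(C_i),\qquad f_Q(i)=\varphi(Q(C_i)/p_i),\qquad W=\sum_{i=1}^n1/p_i .$$
Then $EW\le nEK$. This is the only property of $Q_0$ and $G$ that will enter the bounds.

With independent random signs $\epsilon_i$, define for $I\subset\{1,\dots,n\}$
$$\omega(I)=E_\epsilon\sup_Q\sum_{i\in I}\Big(\epsilon_if_Q(i)-\tfrac1{10}f_Q(i)^2\Big),$$
and write $\omega$ when $I$ is the full set. Clearly $\omega(I)\le\#I$, and $\omega(\cdot)$ is subadditive over disjoint sets.

The first lemma combines the convexity argument of Pfanzagl (1988) with the offset symmetrization of Liang, Rakhlin and Sridharan (2015).

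**Lemma 2.** $Eh^2(\widehat Q_n,Q_0)\le5E\omega/n$.

**Proof.** Write $P_0$ for the law of $X$ and $\mathbb P_n$ for the empirical measure. On the segment from $\widehat Q_n$ to $Q_0$ the log-likelihood is concave and maximal at $\widehat Q_n$. Its derivative at the midpoint is therefore nonpositive, which says that $\mathbb P_nf_{\widehat Q_n}\ge0$.

For every $Q$,
$$\Delta(Q)\equiv-P_0f_Q=\frac12\int\frac{(p_Q-p_{Q_0})^2}{p_Q+p_{Q_0}}\,d\nu$$
is at least $h^2(Q,Q_0)$ and at least $P_0f_Q^2/2$. Also $\Delta(\widehat Q_n)\le(\mathbb P_n-P_0)f_{\widehat Q_n}$. With $g_Q=f_Q+f_Q^2/8$ it follows that
$$\tfrac12h^2(\widehat Q_n,Q_0)\le\sup_Q\big[(\mathbb P_n-P_0)f_Q-\tfrac14P_0f_Q^2\big]=\sup_Q\big[(\mathbb P_n-P_0)g_Q-\tfrac18(\mathbb P_n+P_0)f_Q^2\big].$$
By symmetrization, the expectation of the right side is at most
$$\frac2nE\sup_Q\sum_i\big(\epsilon_ig_Q(X_i)-f_Q(X_i)^2/8\big).$$
The contraction principle, whose proof allows an additive term not involving the signs, replaces $g_Q$ by $\frac54f_Q$. The resulting bound is $5E\omega/(2n)$. □

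For a finite set $T$ of vectors and $a>0$, the inequality $Ee^{2a\langle\epsilon,t\rangle}\le e^{2a^2|t|^2}$ gives
$$E\max_{t\in T}\big(\langle\epsilon,t\rangle-a|t|^2\big)\le\frac{\log\#T}{2a}.\tag{3}$$
Let $T_I=\{(f_Q(i))_{i\in I}\}$, with $Q$ ranging over all laws, and let $\mathcal N(u,T_I)$ be its Euclidean covering number at radius $u$.

**Lemma 3.** If $1\le\beta<2$ and $\log\mathcal N(u,T_I)\le Hu^{-\beta}$ for all $u>0$, then $\omega(I)\le AH^{2/(2+\beta)}/(2-\beta)$.

**Proof.** Let $t'$ be a nearest point to $t\in T_I$ in a minimal $u$-net. Then $|t|^2\ge|t'|^2/2-u^2$. Apply (3) to the net. Apply Dudley's entropy bound to the differences $t-t'$, whose entropy at radius $v\le u$ is at most $2Hv^{-\beta}$. This gives
$$\omega(I)\le10Hu^{-\beta}+u^2/10+A\int_0^u(Hv^{-\beta})^{1/2}\,dv .$$
Take $u^2=H^{2/(2+\beta)}$. □

**Proof of Theorem 4(a)-(c).** For (a), group the indices by their cell. Maximizing over the common value of $f_Q$ in each group gives $\omega\le\frac52\#\mathcal C$.

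For (b) we use Maurey's sampling argument, familiar in mixture estimation from Li and Barron (2000). Let $Q'$ be the empirical measure of $m$ draws from $Q$. Put $x=Q(C_i)/p_i$ and $x'=Q'(C_i)/p_i$. Then $x'$ has mean $x$ and variance at most $x/(mp_i)$, and
$$\varphi(x')-\varphi(x)=\frac{2(x'-x)}{(1+x)(1+x')}=\frac{2(x'-x)}{(1+x)^2}-\frac{2(x'-x)^2}{(1+x)^2(1+x')}.\tag{4}$$
Since $x/(1+x)^2\le1/4$, this difference has mean at most $1/(2mp_i)$ in absolute value, and second moment at most $1/(mp_i)$. Hence
$$\epsilon_if_Q(i)-\tfrac1{10}f_Q(i)^2\le E_{Q'}\big[\epsilon_if_{Q'}(i)-\tfrac1{10}f_{Q'}(i)^2\big]+\frac1{mp_i}.$$
By Sauer's lemma, empirical measures of $m$ points produce at most $(n+1)^{mV(1)}$ vectors $(f_{Q'}(i))_i$. So (3) gives $\omega\le W/m+5mV(1)\log(n+1)$.

For (c), apply Lemma 1(b) to the observed cells. For $i\in I_a$, the function $g_b(i)=Q(C_i\cap\mathcal Y_b)^{1/2}$ takes values in $[0,1]$ and is monotone in an ordering that does not depend on $Q$. The map $t\mapsto\varphi(t^2)$ is 2-Lipschitz. So for two laws $Q$ and $Q'$,
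$$\sum_{i\in I_a}(f_Q(i)-f_{Q'}(i))^2\le4\sum_{b=1}^r\sum_{i\in I_a}(g_b(i)-g_b'(i))^2/p_i .$$
Monotone functions into $[0,1]$ have entropy at most $A/u$ at radius $u$ in $L_2$ of any probability measure; see Van der Vaart and Wellner (1996), Theorem 2.7.5. Thus $\log\mathcal N(u,T_{I_a})\le Ar^{3/2}W^{1/2}/u$, and Lemma 3 gives $\omega\le Ar^2W^{1/3}$.

In each case, take expectations and use Lemma 2. □

## 5. Cubes and Unions.

It remains to prove Theorem 4(d). Throughout this section $V(s)\le Ls$ for $s\le m$, so that $L\ge1$. Symmetrization alone suggests a bound of order $\gamma^{-2}/p$ for the dimension of a cube. That exponent would leave logarithms both in the entropy integral and in the sum over levels $p$. We show that it can be lowered. Savings of a related kind were obtained for relative approximations by Ezra (2016), under hypotheses on the number of small traces rather than on unions.

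**Proposition 2.** Every $(N,p,\gamma)$-cube with $p\ge1/m$ satisfies $pN\le AL^3\gamma^{-\alpha}$, where $\alpha=2-c/L\ge1$.

Given cells $C_1,\dots,C_N$, let $\xi(y)=(1_{C_i}(y))_i$. Let $\mathcal U_s\subset\{0,1\}^N$ be the set of coordinatewise maxima of $s$ such vectors. For $s\le m$ it has VC dimension at most $Ls$. Sauer's lemma and Theorem 2.6.4 of Van der Vaart and Wellner (1996) give, for $0<\zeta\le1$,
$$\log\#\mathcal U_s\le Ls\log\big(e(1+N/s)\big),\qquad\log\mathcal N(\zeta\sqrt N,\mathcal U_s)\le ALs\log(2/\zeta),\tag{5}$$
and the net may be chosen inside $\mathcal U_s$. We first show that $\xi$ has only a small component along the small eigenvalues of its second moment matrix.

**Lemma 4.** Suppose that $Q(C_i)\le p$ for all $i$, where $p\ge1/m$. Let $\Gamma$ be the orthogonal projection onto the span of the eigenvectors of $\int\xi\xi^T\,dQ$ with eigenvalue at most $2p$. Then for all $\rho>0$,
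$$Q(|\Gamma\xi|^2\ge\rho)\le2pN\rho^{-1-c/L}.$$

**Proof.** Let $\theta>0$ be the probability on the left, and put $t=\theta\rho/(pN)$. By Markov's inequality $t\le1$.

Let $Q'$ be $Q$ conditioned on this event. Then $Q'(C_i)\le p'\equiv p/\theta=\rho/(tN)$. Under $Q'$, the unit vector $e=\Gamma\xi/|\Gamma\xi|$ satisfies $\langle e,\xi\rangle\ge\sqrt\rho$. By the choice of $\Gamma$, it also satisfies $E\langle e,z\rangle^2\le2p|z|^2/(\theta\rho)$ for every $z$. With $b=(2/(t\rho))^{1/2}$ this gives
$$E|\langle e,z\rangle|\le b\sqrt\rho\,|z|/\sqrt N.\tag{6}$$

Draw $r=\lceil t/(16p')\rceil\le m$ independent points from $Q'$, with corresponding vectors $\xi_j$ and $e_j$. We bound
$$F=E\max_{U\in\mathcal U_r}\frac1r\sum_{j=1}^r\min\big\{1,|\langle e_j,U\rangle|/\sqrt\rho\big\}$$
from both sides.

For the lower bound take $U=\max_j\xi_j$. Let $U^j$ be the maximum without $\xi_j$, equal to zero if $r=1$. Then $U=\xi_j+U^j-\xi_j\wedge U^j$. By independence and (6), $E|\langle e_j,U^j\rangle|\le b\sqrt\rho$. Moreover,
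$$E|\xi_j\wedge U^j|^2\le N(r-1)p'^2\le\rho/16 .$$
Therefore $F\ge3/4-b$.

For the upper bound assume $b\le1/8$, and replace $\mathcal U_r$ by a net $B$ as in (5) with $\zeta=t/32$. By symmetrization, contraction and (6), the cost of this replacement is at most
$$E\sup_{|z|\le\zeta\sqrt N}\frac1{r\sqrt\rho}\sum_j|\langle e_j,z\rangle|\le\zeta b+2\zeta\Big(\frac N{r\rho}\Big)^{1/2}\le b+\frac14,$$
because $r\ge t^2N/(16\rho)$.

For a fixed $U\in B$, the summands in $F$ are independent, lie in $[0,1]$, and have mean at most $b$. Their moment generating function at $\log(1/b)$ is thus at most $2$. So the expected maximum over $B$ is at most $(\log\#B+r\log2)/(r\log(1/b))$. Combining the bounds,
$$\frac14\le\frac12-2b\le\frac{AL\log(2/t)}{\log(1/b)} .$$
Thus $1/b\le(2/t)^{AL}$, and this also holds trivially if $b>1/8$. It follows that $\rho=2/(tb^2)\le(2/t)^{AL}$, that is, $t\le2\rho^{-c/L}$. □

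**Proof of Proposition 2.** Put $\kappa=pN$. We may assume $\kappa\ge4$. For $\sigma$ uniform on $\{-1,1\}^N$, choose $Q_\sigma$ with $Q_\sigma(C_i)=a_i+\gamma p(1+\sigma_i)/2$.

Apply Lemma 4 to the average $Q$ of the $Q_\sigma$. The second moment matrix has trace at most $pN$, so $\Gamma$ has rank at least $N/2$. Integrating the tail bound over $\rho\ge\sqrt\kappa$ gives
$$\tau\equiv\frac1\kappa\int|\Gamma\xi|^2\,dQ\le AL\kappa^{-c/L}.\tag{7}$$

Let $\delta=\kappa^{-1/2}$ and $s=\lceil\delta/p\rceil\le m$. Then $(s-1)p\le\delta\le1/2$ and $N/s\le\kappa^{3/2}$. Given $\sigma$, draw $y_1,\dots,y_s$ independently from $Q_\sigma$. Put $U=\max_j\xi(y_j)$ and $Z=\sum_j\xi(y_j)$.

The conditional mean $E(U_i\mid\sigma)=1-(1-Q_\sigma(C_i))^s$ depends only on $\sigma_i$. The derivative of $1-(1-q)^s$ is at least $s/2$ for $0\le q\le p\wedge1$. Hence $E\sigma_jU_i=0$ for $j\ne i$, and $E\sigma_iU_i\ge s\gamma p/4$. Since the diagonal of $\Gamma$ is nonnegative with sum at least $N/2$,
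$$E\langle\sigma,\Gamma U\rangle\ge s\gamma\kappa/8.\tag{8}$$

On the other hand, by (5) the direction of $\Gamma U$ lies in a fixed set of at most $\exp(ALs\log\kappa)$ unit vectors. The Cauchy-Schwarz inequality and the subgaussian maximal inequality yield
$$\big(E\langle\sigma,\Gamma U\rangle\big)^2\le ALs\log\kappa\;E|\Gamma U|^2.\tag{9}$$
Finally,
$$E|Z-U|^2\le\sum_iEZ_i(Z_i-1)\le Ns(s-1)p^2\le s\kappa\delta,$$
$$E|\Gamma Z|^2\le s\kappa\tau+s(s-1)Np^2\le s\kappa(\tau+\delta).$$
Thus $E|\Gamma U|^2\le4s\kappa(\tau+\delta)$. Together with (7), (8) and (9), this gives
$$\gamma^2\kappa\le AL(\tau+\delta)\log\kappa\le AL^3\kappa^{-c/L},$$
where the logarithm was absorbed by decreasing $c$. Solve for $\kappa$, using $2/(1+x)\le2-x$ for $0\le x\le1$. □

**Proof of Theorem 4(d).** At most $W/m$ indices have $p_i<1/m$, and they contribute at most $W/m$ to $\omega$. Split the others into the sets $I=\{i:p\le p_i<2p\}$, for $p=2^j/m$ and $j\ge0$. Each has $\#I\le2pW$.

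A subset of $I$ is *$v$-shattered* if there are levels $z_i$ such that, for each of its subsets $S$, some $Q$ has $f_Q(i)\ge z_i+v$ on $S$ and $f_Q(i)\le z_i$ at the other indices of the subset. Let $\mathrm{fat}(v)$ be the largest size of a $v$-shattered set.

Given such a set, put $x_i=\varphi^{-1}(z_i)\ge0$. By (4), $\varphi(x')\ge z_i+v$ implies $x'\ge x_i+v(1+x_i)^2/2$. Consider the indices with $2^l\le1+x_i<2^{l+1}$, and let $N_l$ be their number. They satisfy (1) with $a_i=p_ix_i$, and so carry an $(N_l,2^{l+3}p,v/16)$-cube. Applying Proposition 2 and summing over $l\ge0$ gives
$$\mathrm{fat}(v)\le AL^3v^{-\alpha}/p .$$

By Theorem 1 of Mendelson and Vershynin (2003), which applies to any class bounded by 1,
$$\log\mathcal N(v\sqrt{\#I},T_I)\le A\,\mathrm{fat}(cv)\log(2/v),\qquad0<v<1 .$$
For $v\ge1$ the left side is zero. With $\beta=(2+\alpha)/2$ we have $\log(2/v)\le ALv^{\alpha-\beta}$ for $v<1$. So Lemma 3 applies with $H=AL^4(\#I)^{\beta/2}/p$. Writing $\theta=\beta/(2+\beta)$, we obtain
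$$\omega(I)\le AL^{11/3}W^\theta p^{2\theta-1}.$$
Since $1-2\theta\ge c/L$, the sum over $p$ is geometric and at most
$$AL^{14/3}(W/m)^\theta m^{1-\theta}\le AL^5(W/m+m).$$
Lemma 2 completes the proof. □

## 6. Examples: intervals, rectangles, orthants and half-spaces.

**Example 1.** (Mixed case interval censoring). Let $\Pi$ consist of all partitions of the line by at most $k-1$ inspection times. In a shattered family, no cell is covered by the others.

For $k=2$ the cells are half-lines, so $V\le2$ and the risks have order $n^{-2/3}$. For $k\ge3$, no point lies in three members of a shattered family, because among three intervals with a common point one is covered by the other two. Hence $m\le V(m)\le2m$, and the risks have order $n^{-1/2}$.

In the model of Schick and Yu (2000), where $K$ may be unbounded, Theorem 4(d) gives $Eh^2(\widehat Q_n,Q_0)\le A(EK/n)^{1/2}$ for all $G$ and $Q_0$.

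**Example 2.** (Rectangles). Let $\Pi$ consist of all grid partitions of $R^d$, $d\ge2$, by at most $j$ inspection times on each axis, where $j\ge2$. For $d=2$ this is the closing example of Van der Vaart and Wellner (2000), with $K$ bounded.

For each $l\ge2$ there are $(l+3)2^{l-2}$ axis-parallel rectangles in the plane, every subfamily of which is exactly the family hit by some $2^{l-1}$ points. This is due to Kupavskii, Mustafa and Pach (2016), building on Pach and Tardos (2013); see also Csikós, Mustafa and Kupavskii (2019). Only finitely many points are involved, so the rectangles may be taken half-open.

Thus $V(m)\gtrsim m\log m$, and both risks have order $(\log n/n)^{1/2}$ in every dimension $d\ge2$. The same holds if we observe only whether $Y$ lies in a random rectangle.

**Example 3.** (Current status data and binary choice). Let $\Pi$ consist either of all partitions of $R^d$ into the $2^d$ orthants at a point $t$, or of all partitions into two half-spaces. The latter is the model of binary choice with random coefficients. In both cases
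$$R_n\asymp\widehat R_n\asymp\begin{cases}n^{-2/3},&d=1,\\ n^{-1/2},&d=2,3,\\ (\log n/n)^{1/2},&d\ge4.\end{cases}$$

The case $d=1$ is in Example 1. For $d\ge2$ there are arbitrarily large matchings, given by points on an anti-diagonal or on a circle. So $V$ is unbounded.

We use an observation of Pach and Tardos (2013). In a finite configuration, replace the values of each coordinate by increasing powers of $d+1$. Then $t\le y$ coordinatewise if and only if $\sum_lt_l/y_l\le d$. So orthants of one orientation can be turned into half-spaces.

Let $d\le3$. After perturbing a finite configuration, we may assume that there are no ties and no vertical boundary hyperplanes. Within the upper half-spaces, the lower half-spaces, or the orthants of one orientation, the sets $D_y$ are then traces of half-spaces in $R^3$. Unions of $m$ half-spaces in $R^3$ have VC dimension at most $4m$, by Dobkin and Gunopulos (1995). Since subfamilies of shattered families are shattered, $V(m)\le32m$, and Theorem 2(c) applies.

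For $d\ge4$, the map $(y_1,y_2)\mapsto(y_1,-y_1,y_2,-y_2)$ turns the rectangles of Example 2 into orthants, and these can in turn be made into half-spaces. Hence $V(m)\gtrsim m\log m$, and Theorem 2(d) applies.

In particular, the exponent $2/3$ of Gao and Wellner (2013) cannot be made uniform over all $Q_0$ and $G$ in any dimension $d\ge2$, whatever the estimator.
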